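\documentclass[a4paper]{article}

\usepackage{tcolorbox}
\usepackage{xspace}
\usepackage{mathtools}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\title{Inclusion of Integer Cones and Universal Bin Packing\\ are Triple-Exponentially Hard under the ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\begin{proof}[Proof of the claim]\renewcommand{\qedsymbol}{$\lhd$}}{\end{proof}}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\IntCone}{\mathsf{IntCone}}
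\newcommand{\enc}{\mathsf{enc}}
\newcommand{\Digit}{\mathsf{Digit}}
\newcommand{\BinPacking}{\textsc{Bin Packing}\xspace}
\newcommand{\UBP}{\textsc{Universal Bin Packing}\xspace}
\newcommand{\PointInCone}{\textsc{Point in Cone}\xspace}
\newcommand{\Inclusion}{\textsc{Cone Inclusion}\xspace}
\newcommand{\Equality}{\textsc{Cone Equality}\xspace}
\newcommand{\Clique}{\textsc{Clique}\xspace}

\begin{document}

\maketitle

\begin{abstract}
The \emph{integer cone} of a bounded polytope $\Pc\subseteq\RR^d$ consists of all nonnegative integer combinations of its integer points.
Membership of one given point in this cone can be decided in time $2^{2^{\Oh(d)}}\cdot L^{\Oh(1)}$, where $L$ is the length of the input, and Kowalik et al.~[SOSA 2024] showed that the double exponential is needed under the ETH.

We determine the cost of asking this question about \emph{all} integer points of a second bounded polytope $\Qc$, that is, of testing inclusion between two integer cones.
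We give an algorithm with running time $L^{2^{\Oh(d^2 2^d)}}$.
We also prove that, unless the ETH fails, there is a constant $c>0$ such that for every sufficiently large fixed $d$ no algorithm runs in time $\Oh(L^{2^{c2^d}})$, even if $\Qc$ is a segment.
So the problem is polynomial in each fixed dimension, but under the ETH the \emph{degree} of the polynomial is doubly exponential in $d$.

The same happens for a question about an ordinary high-multiplicity \BinPacking instance with $d$ item sizes: can every subcollection of the items be packed, provided that its total size does not exceed the total capacity of the bins?
Under the ETH, the optimal degree for this problem is $2^{2^{\Theta(d)}}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance $\Ic$ of high-multiplicity \BinPacking consists of $d$ item sizes, the number of items of each size, a bin capacity $C$ and a number of bins $B$, all written in binary.
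The complexity of deciding whether the items fit is now well understood.
Goemans and Rothvoss~\cite{GR} gave an algorithm that is polynomial for fixed $d$.
Koana and Kumabe~\cite{KK} proved fixed-parameter tractability, and Jansen, Ohnesorge and Schumacher~\cite{JOS} reached the running time $2^{2^{\Oh(d)}}\cdot\enc(\Ic)^{\Oh(1)}$, where $\enc(\cdot)$ denotes the encoding length.
Jansen, Ohnesorge and Pirotton~\cite{JOP} showed that the double exponential is necessary under the Exponential-Time Hypothesis (ETH).

Behind these results stands a geometric problem.
For a bounded polytope $\Pc\subseteq\RR^d$, let $\IntCone(\Pc)$ be the set of nonnegative integer combinations of the points of $\Pc\cap\ZZ^d$.
The \PointInCone problem asks whether a given point lies in $\IntCone(\Pc)$.
If $\Pc$ describes the possible contents of one bin, then its integer cone describes all packable collections of items.
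\PointInCone can also be solved in time $2^{2^{\Oh(d)}}\cdot\enc^{\Oh(1)}$~\cite{JOS}, and the matching lower bound is due to Kowalik, Lassota, Majewski, Pilipczuk and Soko\l{}owski~\cite{KLMPS}.

All of this concerns a single point of the cone, that is, a single demand.
Many questions concern the cone as a whole.
Do two polytopes generate the same cone?
Are $B$ bins enough for every demand in a given range?
For integer programs with a fixed number of variables, such $\forall\exists$ questions can be answered in polynomial time~\cite{Kannan90,Kannan92,ES08}.
For integer cones of polytopes the number of variables is exponential in the input length, and to our knowledge the complexity of these questions has not been determined.

In this work we show that they are exactly one exponential harder than membership.
Let \UBP be the problem that has the same input as \BinPacking, and asks whether \emph{every} subcollection of the items of total size at most $BC$ can be packed into the $B$ bins.
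In other words, it asks whether volume is the only obstacle to packing.

\begin{theorem}
\label{thm:bp}
\UBP with $d$ item sizes can be solved in time $\enc(\Ic)^{2^{2^{\Oh(d)}}}$.
Unless the ETH fails, there is a constant $c>0$ such that for every sufficiently large fixed~$d$, no algorithm solves the instances with at most $d$ item sizes in time $\Oh\big(\enc(\Ic)^{2^{2^{cd}}}\big)$.
\end{theorem}

For general polytopes we also determine the constant in the topmost exponent.
Given bounded polytopes $\Pc,\Qc\subseteq\RR^d$, the \Inclusion problem asks whether $\IntCone(\Qc)\subseteq\IntCone(\Pc)$, and \Equality asks whether the two cones coincide.

\begin{theorem}
\label{thm:lower}
Unless the ETH fails, there is a constant $c>0$ such that for every sufficiently large fixed $d$, neither \Inclusion nor \Equality in dimension $d$ can be solved in time $\Oh\big(\enc(\Pc,\Qc)^{2^{c2^d}}\big)$.
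For \Inclusion this holds even if $\Qc$ is a segment.
\end{theorem}

\begin{theorem}
\label{thm:upper}
\Inclusion and \Equality can be solved in time $\enc(\Pc,\Qc)^{2^{\Oh(d^2 2^d)}}$.
\end{theorem}

Hence under the ETH the optimal degree for these two problems is $2^{2^{d+\Theta_d}}$ with $-\Oh(1)\leq\Theta_d\leq\Oh(\log d)$.
Unlike the bounds of~\cite{KLMPS,JOP}, our lower bounds hold for each large $d$ separately, so they cannot be avoided by paying an arbitrary factor $f(d)$ in the running time.
The reductions also show that none of the three problems is fixed-parameter tractable in $d$ unless $\mathsf{FPT}=\mathsf{W}[1]$.
We do not close the gap of $d^2$ between Theorems~\ref{thm:lower} and~\ref{thm:upper}, and we make no claim of hardness for small~$d$.

We now describe the proofs and what they take from earlier work.
The lower bounds compress an instance of $k$-\Clique twice, each time exponentially.
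The first compression produces $N=\Oh(\log k)$ numbers and an interval.
An integer of the interval is read as a list of about $k^2$ records that describe a clique, and it is a sum of copies of the $N$ numbers exactly when some record is faulty.
To point at one record with few variables we use the digit extraction of~\cite{JOP}, applied to a variable instead of a constant.
To check a record with $\Oh(1)$ variables we store the edges of the graph in a continued fraction, an idea of Nguyen and Pak~\cite{NP}.
The second compression is the gadget of Kowalik et al.~\cite{KLMPS}, which builds on an example from~\cite{GR} and hides $N$ numbers in a polytope of dimension $\log_2N+\Oh(1)$.
This gives Theorem~\ref{thm:lower}.
Theorem~\ref{thm:bp} needs a different second step.
There we have only one inequality to describe a bin, and we have no control over which subcollection is chosen.
We build an instance in which every subcollection that leaves even one unit of capacity unused can be packed, while those that use all the capacity encode the integers of the interval.

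For the algorithm, the structure theorem of~\cite{GR} does not suffice by itself.
It writes the cone as a union of polynomially many projections of integer programs, and testing whether such a union covers an interval is $\mathsf{coNP}$-hard in fixed dimension~\cite{Schoning}.
The residue classes of Koana and Kumabe~\cite{KK} make the number of projections depend on $d$ only.
Together with~\cite{Kannan90,ES08}, this already yields a polynomial of some degree.
To obtain a degree that matches the lower bound, we give a self-contained version of the argument of~\cite{Kannan90,ES08} with explicit bounds.

Let us close with a comparison to other tight bounds under the ETH.
An exponential degree is known to be optimal for a few problems, such as colouring graphs of bounded clique-width~\cite{FGLSZ} and coverability in vector addition systems with states~\cite{KMSSW}.
A triple-exponential factor in front of a fixed polynomial is optimal for a choosability problem parameterized by treewidth~\cite{MM}.
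We are not aware of an earlier packing problem whose optimal degree is doubly exponential.

\section{Preliminaries}
\label{sec:prelims}

We write $[n]\coloneqq\{1,\ldots,n\}$ and $[n]_0\coloneqq\{0,\ldots,n-1\}$.
The $i$-th coordinate of a vector $x$ is $x(i)$, and $\one$ is the all-ones vector.
All constants hidden in $\Oh(\cdot)$ and in the words ``polynomial time'' are absolute, except that a running time stated for fixed $d$ or $k$ may hide a factor depending on that number.

\subparagraph*{Polytopes.}
A \emph{system} is a finite list of linear inequalities with integer coefficients; an equation counts as two inequalities.
Polytopes are given by systems.
Since integer cones are closed under addition, $\IntCone(\Qc)\subseteq\IntCone(\Pc)$ holds if and only if the integer points of $\Qc$ lie in $\IntCone(\Pc)$.
Our two main problems are thus the following.

\begin{tcolorbox}
\noindent\Inclusion

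\smallskip
\noindent\textbf{Input:} Bounded polytopes $\Pc,\Qc\subseteq\RR^d$.

\smallskip
\noindent\textbf{Question:} Is $\Qc\cap\ZZ^d\subseteq\IntCone(\Pc)$?
\end{tcolorbox}

\begin{tcolorbox}
\noindent\UBP

\smallskip
\noindent\textbf{Input:} Positive integers $C$ and $B$, sizes $s\in[C]^d$ and multiplicities $a\in\ZZ^d_{\geq0}$, in binary.

\smallskip
\noindent\textbf{Question:} Is it true that for every $a'\in\ZZ^d$ with $0\leq a'\leq a$ and $s\cdot a'\leq BC$, the collection with $a'(i)$ items of size $s(i)$, for $i\in[d]$, fits into $B$ bins of capacity $C$?
\end{tcolorbox}

\subparagraph*{ETH.}
The ETH states that for some $\delta>0$, \textsc{3-SAT} with $n$ variables cannot be solved in time $\Oh(2^{\delta n})$~\cite{IPZ}.
We use it through the following form of the lower bound of Chen et al.~\cite{CHKX}.
The usual proof is recalled in Appendix~\ref{app:standard}.

\begin{theorem}
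\label{thm:clique}
Unless the ETH fails, there is $\varepsilon>0$ such that for every sufficiently large fixed $k$, no algorithm decides in time $\Oh(n^{\varepsilon k})$ whether an $n$-vertex graph has a clique of size $k$.
\end{theorem}

\subparagraph*{Small integer programs.}
We need three known constructions.
The first one expresses a disjunction.
It is the construction of~\cite[Claim~1]{KLMPS}, with systems in place of points.

\begin{lemma}
\label{lem:select}
Given a positive integer $H$ and, for each $\chi\in\{0,1\}^h$, a system $\Sigma_\chi$ in variables $x\in\RR^n$, one can compute in polynomial time a bounded polytope in $\RR^{n+h}$ whose integer points are the pairs $(x,\chi)$ such that $\chi\in\{0,1\}^h$, $x\in[-H,H]^n\cap\ZZ^n$, and $x$ satisfies $\Sigma_\chi$.
It has $2n+2h$ inequalities more than all the systems $\Sigma_\chi$ together.
\end{lemma}

\begin{proof}
Use variables $(x,\xi)\in[-H,H]^n\times[0,1]^h$.
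For each $\chi$ and each inequality $a\cdot x\leq b$ of $\Sigma_\chi$, add
\[
a\cdot x\leq b+(\|a\|_1H+|b|)\Big(\sum_{j\colon\chi(j)=0}\xi(j)+\sum_{j\colon\chi(j)=1}(1-\xi(j))\Big).
\]
For $\xi=\chi$ this is the original inequality.
For any other $\xi\in\{0,1\}^h$ it holds on the whole box.
\end{proof}

The second one reads a digit of a number by binary search.
It is taken from~\cite[Section~3.1]{JOP}.
We write $Z[i]\coloneqq\lfloor Z/W^i\rfloor\bmod W$ when the base $W$ is clear.

\begin{lemma}
\label{lem:digit}
Given $h\geq1$ and $W\geq2$, one can compute, in time polynomial in $2^h\log W$, a system $\Digit(Z,i,y)$ with $\Oh(h)$ inequalities in the variables $Z,i,y$ and $\Oh(h)$ auxiliary variables, with the following properties.
A triple of nonnegative integers $(Z,i,y)$ extends to a nonnegative integer solution if and only if $Z<W^{2^h}$, $i<2^h$ and $y=Z[i]$.
All entries of such a solution are at most $W^{2^h}$.
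\end{lemma}

\begin{proof}
Let $H\coloneqq W^{2^h}$.
Take $Z_h=Z$, $Z_0=y$, $i=\sum_{j\in[h]}2^{j-1}b_j$, and for $j\in[h]$ the constraints
\begin{gather*}
Z_j=W^{2^{j-1}}U_j+V_j,\qquad U_j\leq W^{2^{j-1}}-1,\qquad V_j\leq W^{2^{j-1}}-1,\qquad b_j\leq1,\\
|Z_{j-1}-U_j|\leq H(1-b_j),\qquad |Z_{j-1}-V_j|\leq Hb_j.
\end{gather*}
They say that $Z_j$ has $2^j$ digits, and that $Z_{j-1}$ consists of the upper half of these digits if $b_j=1$ and of the lower half if $b_j=0$.
\end{proof}

The third one merges a system into a single equation.
It is classical; see~\cite{JOP} for a recent use, and Appendix~\ref{app:standard} for a proof.

\begin{lemma}
\label{lem:aggregate}
Suppose we are given a system with $m\geq1$ inequalities in $n$ variables, and a positive integer $H$ such that the set $X$ of its nonnegative integer solutions is contained in $[0,H]^n$.
In polynomial time one can compute $w\in\ZZ_{>0}^{n+m+1}$, $\gamma\in\ZZ_{>0}$ and an affine map $x\mapsto\hat x$, where $\hat x$ is $x$ followed by $m+1$ further coordinates, such that
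\[
\{y\in\ZZ_{\geq0}^{n+m+1}\mid w\cdot y=\gamma\}=\{\hat x\mid x\in X\}.
\]
\end{lemma}

\section{Reductions}
\label{sec:reductions}

In this section we prove Theorem~\ref{thm:lower} and the lower bound of Theorem~\ref{thm:bp}.
Both start from the next lemma.
An integer is \emph{representable} by $u_1,\ldots,u_N$ if it equals $\sum_i\lambda_iu_i$ for some nonnegative integers~$\lambda_i$.

\begin{lemma}
\label{lem:interval}
Given an $n$-vertex graph $G$ and $k\geq2$, one can compute, in time polynomial in $n+k$, positive integers $u_1,\ldots,u_N,\beta,T$ with $N=\Oh(\log k)$ such that $G$ has no clique of size $k$ if and only if all of $\beta,\beta+1,\ldots,\beta+T$ are representable by $u_1,\ldots,u_N$.
\end{lemma}

\subsection{From cliques to intervals}

We prove Lemma~\ref{lem:interval}.
Let the vertex set of $G$ be $[n]_0$, and find a prime $M$ with $n^2+2\leq M\leq2n^2+4$.
The edges are encoded by the set
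\[
D\coloneqq\{2+nv+v'\mid v,v'\in[n]_0\text{ are adjacent}\}\subseteq\{2,\ldots,M-1\}.
\]
We first store $D$ in a planar cone.
For $g\in\ZZ^2_{>0}$ let
\[
K_g\coloneqq\{y\in\ZZ^2_{\geq0}\mid g(1)\,y(2)\geq g(2)\,y(1)\}.
\]
An element of $K_g$ is nonzero exactly when $y(2)\geq1$.
It is \emph{irreducible} if it is nonzero and is not a sum of two nonzero elements of $K_g$.
Let $W\coloneqq(M+1)^M+1$.

\begin{claim}
\label{cl:table}
In polynomial time one can compute $g$ such that all irreducible elements of $K_g$ lie in $[W]_0^2$, and the set of residues of their first coordinates modulo $M$ is $D\cup\{0,1\}$.
\end{claim}

\begin{claimproof}
Let $D_0\coloneqq0$ and $D_1\coloneqq1$, and let $D_2,\ldots,D_\ell$ list $D$.
For $1\leq i<\ell$ the residue $D_i$ is invertible, so there is $c_i\in\{2,\ldots,M+1\}$ with $c_iD_i-D_{i-1}\equiv D_{i+1}\pmod M$.
Define
\[
g_0\coloneqq(0,1),\qquad g_1\coloneqq(1,1),\qquad g_{i+1}\coloneqq c_ig_i-g_{i-1},
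\]
and put $g\coloneqq g_\ell$.
By induction, $g_i(1)\equiv D_i\pmod M$ and $\det(g_{i+1},g_i)=1$.
As $2\leq c_i\leq M+1$, both coordinates of $g_i$ are nondecreasing in $i$ and smaller than $W$.
It remains to see that the irreducible elements are $g_0,\ldots,g_\ell$.

The vectors $g_0,\ldots,g_\ell$ turn clockwise inside the nonnegative quadrant, and any two consecutive ones form a basis of $\ZZ^2$.
So each element of $K_g$ is a nonnegative integer combination of two consecutive vectors, and there are no other irreducible elements.
Conversely, fix $i<\ell$ and let $f$ be the linear form with $f(g_i)=f(g_{i+1})=1$.
We have $f(g_{j+1})+f(g_{j-1})=c_jf(g_j)$ with $c_j\geq2$.
By induction, the values $f(g_j)$ do not decrease as $j$ moves away from $\{i,i+1\}$ in either direction.
Hence $f\geq1$ on all nonzero elements of $K_g$, so $g_i$ and $g_{i+1}$ are irreducible.
\end{claimproof}

Let $h\coloneqq\lceil\log_2(2k^2)\rceil$, $H\coloneqq W^{2^h}$ and $T\coloneqq H-1$.
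An integer $t\in\{0,\ldots,T\}$ has $2^h$ digits in base $W$.
For $i,j\in[k]_0$ with $i<j$ we name the following digits, which occupy distinct positions:
\[
v_i\coloneqq t[2(k+1)i],\qquad y_{ij}\coloneqq\big(t[2(ki+j)],\ t[2(ki+j)+1]\big),
\]
where $v_i$ is defined for every $i\in[k]_0$.
We call $t$ \emph{faulty} if for some $i<j$ at least one of the following holds:
\begin{enumerate}
\item[(F1)] $v_i\geq n$;
\item[(F2)] $v_j\geq n$;
\item[(F3)] $y_{ij}\notin K_g$;
\item[(F4)] $y_{ij}$ is a sum of two nonzero elements of $K_g$;
\item[(F5)] $y_{ij}(1)\not\equiv2+nv_i+v_j\pmod M$.
\end{enumerate}

\begin{claim}
\label{cl:faulty}
$G$ has a clique of size $k$ if and only if some $t\in\{0,\ldots,T\}$ is not faulty.
\end{claim}

\begin{claimproof}
Suppose $t$ is not faulty, and let $i<j$.
Then $v_i$ and $v_j$ are vertices, and the residue of $y_{ij}(1)$ is $2+nv_i+v_j\in\{2,\ldots,M-1\}$.
In particular $y_{ij}\neq0$, so $y_{ij}$ is an irreducible element of $K_g$.
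By Claim~\ref{cl:table} we get $2+nv_i+v_j\in D$, which means that $v_i$ and $v_j$ are adjacent.
Thus $v_0,\ldots,v_{k-1}$ form a clique.
Conversely, given a clique $v_0,\ldots,v_{k-1}$, let $y_{ij}$ be an irreducible element whose first coordinate has residue $2+nv_i+v_j$.
Writing these values as digits gives an integer that is not faulty.
\end{claimproof}

\begin{claim}
\label{cl:system}
In polynomial time one can compute a system with $\Oh(\log k)$ variables and inequalities, whose nonnegative integer solutions have entries at most $H$, such that the values taken by the first variable in these solutions are exactly the faulty integers.
\end{claim}

\begin{claimproof}
The first variable is $t$.
We add variables $i,j$ with $i+1\leq j\leq k-1$.
Four copies of the system of Lemma~\ref{lem:digit}, each with $Z=t$, force four further variables to equal $v_i$, $v_j$, $y_{ij}(1)$ and $y_{ij}(2)$.
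The required positions are affine functions of $i$ and $j$.

Each of (F1)--(F3) is one inequality in these four variables.
Condition (F4) says that $y_{ij}=y'+y''$ for some $y',y''\in K_g$ with $y'(2)\geq1$ and $y''(2)\geq1$.
Condition (F5) says that
\[
y_{ij}(1)-2-nv_i-v_j=M(z^+-z^-)+\rho\quad\text{and}\quad1\leq\rho\leq M-1
\]
for some nonnegative integers $z^+,z^-,\rho$.
If these witnesses exist, they can be chosen to be at most $H$.
We express the disjunction of the five systems by Lemma~\ref{lem:select} with three bits, using $0\leq-1$ for the three spare values of $\chi$.
Altogether we have $\Oh(h)=\Oh(\log k)$ variables and inequalities.
The coefficients have polynomially many bits, as $\log H=\Oh(k^2M\log M)$.
\end{claimproof}

Apply Lemma~\ref{lem:aggregate} to this system to get $w\in\ZZ_{>0}^N$ and $\gamma$, where $N=\Oh(\log k)$.
Let
\[
\Gamma\coloneqq\gamma+T+1,\qquad u_1\coloneqq\Gamma w(1)+1,\qquad u_i\coloneqq\Gamma w(i)\ \text{ for }i\geq2,\qquad\beta\coloneqq\Gamma\gamma.
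\]
For $t\in\{0,\ldots,T\}$ and $y\in\ZZ^N_{\geq0}$, the equation $\sum_iy(i)u_i=\beta+t$ reads
\begin{equation}
\label{eq:coins}
\Gamma(w\cdot y-\gamma)=t-y(1).
\end{equation}
If it holds, then $w\cdot y\leq\gamma$ because $t<\Gamma$.
Hence $y(1)\leq\gamma$, the right side is smaller than $\Gamma$ in absolute value, and both sides vanish.
So~\eqref{eq:coins} is equivalent to $w\cdot y=\gamma$ and $y(1)=t$.
By Claim~\ref{cl:system}, $\beta+t$ is representable if and only if $t$ is faulty.
Lemma~\ref{lem:interval} now follows from Claim~\ref{cl:faulty}.

\subsection{From intervals to integer cones}

We prove Theorem~\ref{thm:lower}.
Take the numbers given by Lemma~\ref{lem:interval} and any $h$ with $2^h\geq2N+2$.
The following polytope is the one of Kowalik et al.~\cite{KLMPS}.
For $i\in[2^h]_0$, let $\chi_i\in\{0,1\}^h$ be the binary expansion of $i$.
Let $p_i\coloneqq(u_i,\chi_i)$ if $i\in[N]$, and $p_i\coloneqq(0,\chi_i)$ otherwise.
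Lemma~\ref{lem:select} gives a bounded polytope $\Pc\subseteq\RR^{h+1}$ whose integer points are exactly the points $p_i$.

\begin{claim}[{\cite[Claim~2]{KLMPS}}]
\label{cl:gadget}
A positive integer $t$ is representable by $u_1,\ldots,u_N$ if and only if $t\cdot\one\in\IntCone(\Pc)$.
\end{claim}

\begin{claimproof}
For the implication from right to left, look at the first coordinate.
For the converse, let $t=\sum_i\lambda_iu_i$, so that $\sum_i\lambda_i\leq t$.
For $i\in[N]$ we have $2^h-1-i>N$, and therefore $p_i+p_{2^h-1-i}=(u_i,\one)$.
Take this sum $\lambda_i$ times for each $i$, and add $t-\sum_i\lambda_i$ copies of $p_{2^h-1}=(0,\one)$.
\end{claimproof}

Let $\Qc$ be the segment $\{t\cdot\one\mid\beta\leq t\leq\beta+T\}$.
Then $\Qc\cap\ZZ^{h+1}\subseteq\IntCone(\Pc)$ if and only if $G$ has no clique of size $k$.

For \Equality we apply Lemma~\ref{lem:select} twice, with two bits and a box containing $\Pc$ and $\Qc$.
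Let $\Pc'\subseteq\RR^{h+3}$ be obtained by assigning $\Pc,\{0\},\{0\},\emptyset$ to $\chi=(0,0),(1,0),(0,1),(1,1)$, respectively.
Let $\Qc'$ be obtained in the same way, with $\Qc$ in place of $\emptyset$.
Then $\IntCone(\Pc')=\IntCone(\Pc)\times\ZZ^2_{\geq0}$.
The integer points of $\Qc'$ are those of $\Pc'$ together with the points $(q,1,1)$ for integer $q\in\Qc$.
So $\IntCone(\Pc')=\IntCone(\Qc')$ if and only if $\Qc\cap\ZZ^{h+1}\subseteq\IntCone(\Pc)$.

Now fix a large $d$ and let $k\coloneqq\lfloor2^{c_12^d}\rfloor$.
If the absolute constant $c_1>0$ is small enough, then $2N+2\leq2^{d-3}$.
We may then take $h=d-1$ for \Inclusion and $h=d-3$ for \Equality, and obtain instances of dimension $d$.
They are computed in time $\Oh(n^{c_2})$ for an absolute constant $c_2$.
An algorithm of degree $e\geq1$ for either problem would thus detect cliques of size $k$ in time $\Oh(n^{c_2e})$.
By Theorem~\ref{thm:clique} we get $e>\varepsilon k/c_2$, which exceeds $2^{c_12^d/2}$ for large $d$.
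This proves Theorem~\ref{thm:lower}.

\subsection{From intervals to bin packing}

We prove the lower bound of Theorem~\ref{thm:bp}.
Take again $u_1,\ldots,u_N,\beta,T$ from Lemma~\ref{lem:interval}, and let
\[
V\coloneqq3(\beta+T)\qquad\text{and}\qquad B\coloneqq\beta+4T+1.
\]
Our instance will have \emph{large} items, and \emph{small} items of sizes $2$ and $3$.
The large items in a bin will determine a \emph{value} $v$ and the \emph{room} $\rho$ that is left for small items.
In all bins but one, the pair $(v,\rho)$ will belong to the set
\[
\mathcal{T}\coloneqq\{(3u_i,0)\mid i\in[N]\}\cup\{(1,2),\ (0,3),\ (0,0)\}.
\]

Let $h\coloneqq\lceil\log_2(N+3)\rceil$ and $W\coloneqq12\max_iu_i+1$.
Let $Z$ be the number whose $2^h$ digits in base $W$ are the numbers $4v+\rho$ for $(v,\rho)\in\mathcal{T}$, padded with zeros.
Let $\Sigma_0$ consist of $\Digit(Z,i,y)$ with this constant $Z$, together with $y=4v+\rho$ and $\rho\leq3$.
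We write its variables as $(v,\rho,z)$, where $z$ collects the $\Oh(h)$ remaining ones.
The nonnegative integer solutions of $\Sigma_0$ project exactly onto $\mathcal{T}$, and their entries are at most $H_0\coloneqq W^{2^h}$.
Let $\Sigma_1$ be the system
\[
\rho\leq1,\qquad v\leq V\rho
\]
in the same variables.
Combine $\Sigma_0$ and $\Sigma_1$ by Lemma~\ref{lem:select}, with one bit $\chi$ and with $H\coloneqq V+BH_0$.
Let $X$ be the set of nonnegative integer solutions $(v,\rho,z,\chi)$ of the result.
A point of $X$ is \emph{regular} if $\chi=0$ and \emph{special} if $\chi=1$.
A \emph{plan} is a list of $B$ points of $X$ with sum $(V,\,6T,\,H\cdot\one,\,1)$.
Every plan has exactly one special point.

\begin{claim}
\label{cl:complete}
Consider a list of at most $B-1$ pairs from $\mathcal{T}$ with total value $v^\star$ and total room $\rho^\star$.
Suppose that either $(v^\star,\rho^\star)=(V,6T)$, or $v^\star\leq V$ and $\rho^\star=6T-1$.
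Then there is a plan that contains regular points with these values and rooms.
\end{claim}

\begin{claimproof}
Pad the list to length $B-1$ with copies of $(0,0)$, and extend each pair to a regular point.
Subtract the sum of these points from $(V,6T,H\cdot\one,1)$.
The difference has all coordinates in $[0,H]$, as $(B-1)H_0\leq H$.
Its last coordinate is $1$, and it satisfies $\Sigma_1$ by assumption.
So it is a special point that completes the plan.
\end{claimproof}

In particular a plan exists: take $3T-2$ copies of $(1,2)$ and one copy of $(0,3)$.

Apply Lemma~\ref{lem:aggregate} to $X$ to get $w$, $\gamma$ and the map $x\mapsto\hat x$.
Because the map is affine, the sum of $\hat x$ over the points of a plan is the same vector $\hat a\geq0$ for all plans, and $\hat a$ can be computed in polynomial time.
Its second coordinate is the total room, $\hat a(2)=6T$.
Let $\Gamma\coloneqq12T+1$.
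The instance $\Ic$ has $B$ bins of capacity $C\coloneqq\Gamma\gamma$ and the following items:
\begin{itemize}
\item for each coordinate $j$, there are $\hat a(j)$ large items of type $j$; their size is $\Gamma w(j)$ if $j\neq2$, and $\Gamma w(2)-1$ if $j=2$;
\item there are $3T$ small items of size $2$ and $2T$ small items of size $3$.
\end{itemize}
Types without items are dropped.
For $x=(v,\rho,z,\chi)\in X$, the large items described by $\hat x$ have total size $C-\rho$.
So every plan yields a packing of all large items in which the free space of each bin equals its room.
It follows that no item is larger than $C$, and that the large items have total size $BC-6T$.
Note also that each large item has size at least $12T$, which is the total size of the small items.

\begin{claim}
\label{cl:bp}
$\Ic$ is a \textsc{Yes}-instance of \UBP if and only if all of $\beta,\ldots,\beta+T$ are representable.
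\end{claim}

\begin{claimproof}
First assume that all these integers are representable, and consider a subcollection of total size at most $BC$.
If it misses a large item, we pack according to any plan and put all small items in the place of the missing one.
Otherwise it consists of all large items, $n_2$ items of size $2$ and $n_3$ items of size $3$, where $2n_2+3n_3\leq6T$.

Suppose that $2n_2+3n_3<6T$, and let $r\coloneqq6T-1-2n_2-3n_3\geq0$.
Start with $n_2$ copies of $(1,2)$ and $n_3$ copies of $(0,3)$.
If $r\neq1$, then $r$ is a sum of twos and threes, and we add further copies of these two pairs to reach total room $6T-1$.
If $r=1$, then $2n_2+3n_3$ is not divisible by $3$, so $n_2\geq1$, and we replace one copy of $(1,2)$ by $(0,3)$.
In both cases we have at most $3T$ pairs, of total value at most $3T\leq V$ and total room $6T-1$.
The plan given by Claim~\ref{cl:complete} has a bin with enough room for each small item.

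Suppose now that $2n_2+3n_3=6T$.
Then $n_3=2t$ and $n_2=3(T-t)$ for some $t\in\{0,\ldots,T\}$.
Write $\beta+t=\sum_i\lambda_iu_i$.
Take $\lambda_i$ copies of $(3u_i,0)$ for each $i$, $n_2$ copies of $(1,2)$, and $n_3$ copies of $(0,3)$.
These are at most $(\beta+T)+3T=B-1$ pairs.
Their total room is $6T$ and their total value is $3(\beta+t)+3(T-t)=V$.
Again Claim~\ref{cl:complete} gives a packing.

For the converse, assume that $\Ic$ is a \textsc{Yes}-instance and let $t\in\{0,\ldots,T\}$.
Take all large items, $3(T-t)$ items of size $2$ and $2t$ items of size $3$.
Their total size is $BC$, so they can be packed, and every bin is then full.
Consider a bin whose large items are described by the vector $y$ and whose small items have total size $\sigma$.
We have
\[
\Gamma(w\cdot y-\gamma)=y(2)-\sigma,\qquad\text{where }0\leq y(2)\leq6T\text{ and }0\leq\sigma\leq6T.
\]
Both sides must vanish.
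So $y=\hat x$ for a point $x\in X$ with room $\sigma$, and these $B$ points form a plan.

The small items cannot add up to $1$.
Hence the special point has room $0$, and by $\Sigma_1$ it has value $0$.
A bin with room $2$ holds one item of size $2$, and a bin with room $3$ holds one item of size $3$.
So exactly $3(T-t)$ points carry the pair $(1,2)$.
If $\lambda_i$ points carry the pair $(3u_i,0)$, then summing the values gives $3\sum_i\lambda_iu_i+3(T-t)=V$.
That is, $\sum_i\lambda_iu_i=\beta+t$.
\end{claimproof}

The instance $\Ic$ is computed in time polynomial in $n+k$.
It has $\Oh(h)=\Oh(\log N)$ item sizes, which for $k\geq4$ is at most $c_3\log_2\log_2k$ with an absolute constant $c_3$.
Fix a large $d$ and let $k\coloneqq\lfloor2^{2^{d/c_3}}\rfloor$.
As in the proof of Theorem~\ref{thm:lower}, any algorithm for instances with at most $d$ sizes must have degree $\Omega(k)$, and this exceeds $2^{2^{d/(2c_3)}}$ for large $d$.
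The lower bound of Theorem~\ref{thm:bp} follows.

\section{Algorithm}
\label{sec:algorithm}

Here we prove Theorem~\ref{thm:upper} and the upper bound of Theorem~\ref{thm:bp}.
Besides basic polyhedral theory~\cite{Schrijver}, we use the following published results.
\begin{enumerate}
\item[(R1)] Every point of $\IntCone(\Pc)$, for a bounded polytope $\Pc\subseteq\RR^d$, is a nonnegative integer combination of at most $2^d$ points of $\Pc\cap\ZZ^d$~\cite{ES06}.
\item[(R2)] If $m$ linear equations in $n$ variables, with integer data of absolute value at most $\Delta$, have a nonnegative integer solution, then they have one with entries at most $n(m\Delta)^{2m+1}$~\cite{Papadimitriou}.
\item[(R3)] The vertices of the convex hull of $\Pc\cap\ZZ^d$ can be listed in time $\enc(\Pc)^{\Oh(d)}$~\cite{CHKM,Hartmann}; see also~\cite{GR}.
\item[(R4)] Integer programs with $n$ variables can be solved, and shortest vectors in lattices of rank $n$ can be found, in time $n^{\Oh(n)}$ times a polynomial in the input length~\cite{Kannan87}.
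\item[(R5)] If some point of $\RR^n$ has distance at least $\delta$ from a full-rank lattice, then the dual lattice has a nonzero vector of length at most $n/(2\delta)$~\cite{Banaszczyk}.
\end{enumerate}

\subsection{Certifying integer infeasibility}

The first step is to turn the statement ``$Ax\leq b$ has no integer solution'' into an existential statement about $b$.
We follow the approach of Kannan~\cite{Kannan90,Kannan92} and of Eisenbrand and Shmonin~\cite{ES08}, which is to branch along flat directions taken from a short list.

A matrix $A\in\ZZ^{m\times n}$ is \emph{bounding} if $Ax\leq0$ holds only for $x=0$.
An integer matrix or vector is \emph{$\mu$-small} if its entries have absolute value at most $2^\mu$.
The \emph{width} of a set along a vector $c$ is the difference between the maximum and the minimum of $c\cdot x$ on this set.

\begin{lemma}
\label{lem:certificate}
Let $A\in\ZZ^{m\times n}$ be bounding and $\mu$-small, where $\mu\geq\max(2,m,n)$.
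In time $\mu^{e_n}$, where $e_n=(n+2)^{\Oh(n+1)}$, one can compute a family $\mathcal{F}$ of systems in variables $(b,z)\in\RR^m\times\RR^{v_n}$, where $v_n=(n+2)^{\Oh(n)}$, with the following property.
For every $\mu$-small $b\in\ZZ^m$, the system $Ax\leq b$ has no integer solution if and only if $(b,z)$ satisfies a system of $\mathcal{F}$ for some $z\in\ZZ^{v_n}$.
\end{lemma}

\begin{proof}
We use induction on $n$.
For $n=0$ we take the $m$ systems $b(i)\leq-1$.
Let $n\geq1$, and put $\omega\coloneqq2n^4$ and $\Pc_b\coloneqq\{x\in\RR^n\mid Ax\leq b\}$.

\begin{claim}
\label{cl:flat}
In time $\mu^{\Oh(n)}$ one can compute a set $\mathcal{D}$ of primitive $\mu^{\Oh(1)}$-small vectors such that the following holds for every $\mu$-small $b$.
If $\Pc_b$ is nonempty and has no integer point, then its width along some $c\in\mathcal{D}$ is at most $\omega$.
\end{claim}

\begin{claimproof}
Take such a vector $b$.
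Zero rows of $A$ play no role and we ignore them.
The polytope $K\coloneqq\{x\mid Ax\leq b+\frac12\one\}$ contains $\Pc_b$ and has no integer point either.
It contains a ball of radius $2^{-\mu^{\Oh(1)}}$ and is contained in a ball of radius $2^{\mu^{\Oh(1)}}$.
For each row $a_i$ of $A$, let $w_i$ be the width of $K$ along $a_i$, rounded up to a power of two.
There are $\mu^{\Oh(1)}$ possible values of $w_i$.

Among the matrices formed by $n$ of the rows $a_i/w_i$, let $R$ have the largest absolute value of the determinant.
It is invertible, since $A$ has rank $n$.
By Cramer's rule, each $a_i/w_i$ is a combination of the rows of $R$ with coefficients in $[-1,1]$.
Let $o$ be the centroid of $K$.
By Minkowski's inequality for the centroid, the maximum of $a_i\cdot(x-o)$ on $K$ is at least a $\frac1{n+1}$ fraction of the width of $K$ along $a_i$, hence at least $\frac{w_i}{2(n+1)}$.
Therefore $K$ contains all points $x$ with
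\[
\|R(x-o)\|_\infty\leq\delta\coloneqq\frac1{2n(n+1)}.
\]
So $Ro$ has distance at least $\delta$ from the lattice $R\ZZ^n$.
Let $c\in\ZZ^n$ be a nonzero vector that minimizes $\|R^{-\top}c\|_2$; it is primitive.
By (R5) we have $\|R^{-\top}c\|_2\leq n^2(n+1)$.
For $x,x'\in K$ we have $\|R(x-x')\|_\infty\leq1$, and so
\[
|c\cdot(x-x')|\leq\|R^{-\top}c\|_2\cdot\|R(x-x')\|_2\leq n^2(n+1)\sqrt n\leq\omega.
\]

There are only $\mu^{\Oh(n)}$ candidates for $R$, whatever $b$ is.
For each invertible candidate we compute $c$ by (R4), and we put it in $\mathcal{D}$ if $\|R^{-\top}c\|_2\leq n^2(n+1)$.
Such a vector $c$ is $\mu^{\Oh(1)}$-small.
\end{claimproof}

Let $Z=2^{\mu^{\Oh(1)}}$ bound $|c\cdot x|+1$ for all $c\in\mathcal{D}$, all $\mu$-small $b$ and all $x\in\Pc_b$.
Then $\Pc_b$ has no integer point if and only if either $\Pc_b=\emptyset$, or there are $c\in\mathcal{D}$ and an integer $z_0\in[-Z,Z]$ such that
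\begin{enumerate}
\item[(a)] $\Pc_b$ has no real point with $c\cdot x\leq z_0-1$, and none with $c\cdot x\geq z_0+\omega+1$; and
\item[(b)] for each $j\in\{0,\ldots,\omega\}$, $\Pc_b$ has no integer point with $c\cdot x=z_0+j$.
\end{enumerate}
Indeed, (a) and (b) together exclude all integer points.
Conversely, take $c$ from Claim~\ref{cl:flat} and let $z_0$ be the minimum of $c\cdot x$ on $\Pc_b$, rounded up.

By Farkas' lemma, a system $A'x\leq b'$ with integer $b'$ has no real solution if and only if $y\cdot b'\leq-1$ for the primitive integer generator $y$ of some extreme ray of $\{y\geq0\mid y^\top A'=0\}$.
Such a ray has at most $n+1$ nonzero coordinates, so all of them can be listed by brute force.
Thus the condition $\Pc_b=\emptyset$ and both parts of (a) are disjunctions of $\mu^{\Oh(n)}$ inequalities in $(b,z_0)$, with $\mu^{\Oh(1)}$-small coefficients.

For (b), compute in polynomial time a unimodular matrix $U$ with $c^\top U=(0,\ldots,0,1)$.
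Write $AU=(A'\mid a')$, where $a'$ is the last column.
The condition for $j$ says that $A'x'\leq b-(z_0+j)a'$ has no solution $x'\in\ZZ^{n-1}$.
The matrix $A'$ is bounding.
Both $A'$ and the right-hand side are $\mu'$-small for some $\mu'=\mu^{\Oh(1)}$, as long as $|z_0|\leq Z$.
So the induction hypothesis applies.
We use it with separate variables $z$ for each $j$, add the inequalities $|z_0|\leq Z$, and expand the resulting formula into a disjunction of systems.
This gives
\[
v_n=1+(\omega+1)v_{n-1}\qquad\text{and}\qquad e_n=\Oh(n^4)\cdot(e_{n-1}+1),
\]
and the stated bounds follow.
\end{proof}

\subsection{Testing inclusion}

Let $(\Pc,\Qc)$ be an instance of \Inclusion, and let $L\coloneqq\enc(\Pc,\Qc)\geq\max(2,d)$.
Compute an integer $\Delta=2^{L^{\Oh(1)}}$ such that both polytopes lie in $[-\Delta,\Delta]^d$, and let $\Lambda\coloneqq2^d(d\Delta)^{2d+1}$.
For $r\in[d]_0^d$, let $X_r\coloneqq\Pc\cap(r+d\ZZ^d)$.
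Let $C_r\subseteq\RR^{d+1}$ be the convex cone generated by the points $(x,1)$ for $x\in X_r$; it is $\{0\}$ if $X_r$ is empty.
The next claim combines the main idea of Koana and Kumabe~\cite{KK} with the support bound (R1), as is done in~\cite{JOS}.

\begin{claim}
\label{cl:residues}
A point $q\in\Qc\cap\ZZ^d$ lies in $\IntCone(\Pc)$ if and only if there are $r_1,\ldots,r_{2^d}\in[d]_0^d$ and integer points $(y_i,\lambda_i)\in C_{r_i}$ with $\lambda_i\leq\Lambda$ such that $q=\sum_iy_i$.
\end{claim}

\begin{claimproof}
Let $q\in\IntCone(\Pc)$.
By (R1) and (R2), we have $q=\sum_i\lambda_ix_i$ with at most $2^d$ points $x_i\in\Pc\cap\ZZ^d$ and integers $0\leq\lambda_i\leq\Lambda$.
Let $r_i$ be the residue of $x_i$ and $y_i\coloneqq\lambda_ix_i$, and pad the list with zero vectors.

For the converse, it suffices to show that if $(y,\lambda)\in C_r$ is an integer point, then $y$ is a sum of $\lambda$ integer points of $\Pc$.
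This is clear for $\lambda=0$.
Otherwise, Carath\'eodory's theorem gives $y=\sum_{j=0}^d\alpha_jx_j$ with $x_j\in X_r$, $\alpha_j\geq0$ and $\sum_j\alpha_j=\lambda$.
We have $\sum_j\lfloor d\alpha_j\rfloor\geq d(\lambda-1)$.
So we can form $\lambda-1$ groups of $d$ points each, using every $x_j$ at most $d\alpha_j$ times in total.
The average of a group lies in $\Pc$, and it is an integer point because the $d$ members of the group are congruent modulo $d$.
After subtracting these $\lambda-1$ averages from $y$, we are left with an integer point that is a convex combination of $x_0,\ldots,x_d$.
It lies in $\Pc$ as well.
\end{claimproof}

Substituting $x=r+dx'$ and using (R3), we list the vertices of the convex hull of each $X_r$ in time $L^{\Oh(d)}$.
From them we get, by brute force in time $L^{\Oh(d^2)}$, a system that describes $C_r$ and has $L^{\Oh(1)}$-small coefficients.

For a fixed tuple $\bar r=(r_1,\ldots,r_{2^d})$, the condition of Claim~\ref{cl:residues} is therefore a system $A_{\bar r}x\leq b_{\bar r}(q)$ in $n\coloneqq(d+1)2^d$ integer variables, where $b_{\bar r}$ is an affine map with integer coefficients.
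We add the redundant bounds $\|x\|_\infty\leq\Lambda\Delta$, which make $A_{\bar r}$ bounding.
There is $\mu=L^{\Oh(d^2)}$ that bounds both dimensions of $A_{\bar r}$, and for which $A_{\bar r}$ and all vectors $b_{\bar r}(q)$ with $q\in\Qc\cap\ZZ^d$ are $\mu$-small.
Let $\mathcal{F}_{\bar r}$ be the family given by Lemma~\ref{lem:certificate}.

A point $q\in\Qc\cap\ZZ^d$ lies outside $\IntCone(\Pc)$ if and only if, for every $\bar r$, some system of $\mathcal{F}_{\bar r}$ is satisfied by $(b_{\bar r}(q),z_{\bar r})$ for some integer vector $z_{\bar r}$.
The algorithm tries all ways of choosing one system from each family.
For each choice it solves the integer program in the variables $q$ and $(z_{\bar r})_{\bar r}$ that consists of the chosen systems and the inequalities of $\Qc$.
It answers \textsc{Yes} if none of these programs is feasible.

The number of tuples $\bar r$ is $J=d^{d2^d}\leq n^n$.
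So there are at most $\mu^{e_nJ}=\mu^{n^{\Oh(n)}}$ programs.
Each has $d+Jv_n=n^{\Oh(n)}$ variables, and by (R4) it is solved in time $2^{n^{\Oh(n)}}\cdot\mu^{n^{\Oh(n)}}$.
As $n\log n=\Oh(d^22^d)$, the total time is $L^{2^{\Oh(d^22^d)}}$.
\Equality amounts to two inclusion tests, so Theorem~\ref{thm:upper} is proved.

Finally, an instance of \UBP is the instance of \Inclusion in dimension $d+1$ given by
\[
\Pc=\{(x,1)\mid x\geq0,\ s\cdot x\leq C\}\qquad\text{and}\qquad\Qc=\{(a',B)\mid0\leq a'\leq a,\ s\cdot a'\leq BC\}.
\]
Theorem~\ref{thm:upper} thus gives the upper bound of Theorem~\ref{thm:bp}, whose proof is now complete.

\appendix

\section{Clique and aggregation}
\label{app:standard}

This appendix contains the two standard proofs that were postponed in Section~\ref{sec:prelims}.

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
By the sparsification lemma, the ETH gives a constant $\delta>0$ such that \textsc{3-SAT} with $m$ clauses cannot be solved in time $2^{\delta m}\cdot m^{\Oh(1)}$; see~\cite{IPZ} and~\cite[Theorem~14.4]{book}.
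Let $\varepsilon\coloneqq\delta/3$ and fix $k\geq6/\delta$.
Split the clauses of a formula into $k$ groups of at most $\lceil m/k\rceil$ clauses.
Create a vertex for each group and each assignment to its variables that satisfies the group.
Join two vertices if they come from different groups and agree on their common variables.
The graph has $n\leq k\cdot8^{\lceil m/k\rceil}$ vertices and is built in time $2^{6m/k}\cdot m^{\Oh(1)}$.
It has a clique of size $k$ if and only if the formula is satisfiable.
An algorithm with running time $\Oh(n^{\varepsilon k})=\Oh(2^{\delta m})$ would contradict the choice of $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:aggregate}]
Let the system be $Ax\leq b$, and let $\Delta\geq1$ bound the absolute values of its entries.
Put $S\coloneqq nH+m\Delta(nH+1)$ and
\[
\hat x\coloneqq\big(x,\ b-Ax,\ S-\one\cdot x-\one\cdot(b-Ax)\big).
\]
By the choice of $S$, the vectors $\hat x$ for $x\in X$ are exactly the nonnegative integer solutions of $m+1$ equations $E_l\cdot y=f_l$, for $l=0,\ldots,m$.
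The first $m$ of them define the slacks $b-Ax$ and have entries of absolute value at most $\Delta$.
The last one is $\one\cdot y=S$.
Let
\[
F\coloneqq5\Delta S+1,\qquad w\coloneqq\sum_{l=0}^mF^lE_l,\qquad\gamma\coloneqq\sum_{l=0}^mF^lf_l.
\]
Since $\Delta\sum_{l<m}F^l\leq F^m/2$, every entry of $w$ is at least $F^m/2$, and $0<\gamma\leq2SF^m$.

Every solution of the $m+1$ equations satisfies $w\cdot y=\gamma$.
Conversely, let $y$ be a nonnegative integer vector with $w\cdot y=\gamma$.
Then $\one\cdot y\leq4S$, so $|E_l\cdot y-f_l|\leq\Delta(4S+1)<F$ for $l<m$.
Considering the equation $\sum_lF^l(E_l\cdot y-f_l)=0$ modulo $F,F^2,\ldots,F^m$ in turn shows that its first $m$ terms vanish.
Hence the last one vanishes too.
\end{proof}

\end{document}
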